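# Sharp Finite-Exponent Bounds for the Spanning Tree Reduction of Isoperimetric Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danda, Challa, Daya Sagar and Najman showed that the relaxed seeded isoperimetric problem has the same limit of minimizers on a graph and on the union of its maximum spanning trees (UMST), when the weights are raised to a power $p\to\infty$. We replace this limit statement by an inequality that holds at every exponent and every vertex. Suppose a connected simple graph has $n$ vertices, and each discarded edge weighs at most $\theta$ times the lightest edge of some retained path between its endpoints. Then the two minimizers agree entrywise up to a factor $(1+n^3\theta^p/3)(1+n^3\theta^p/6)$, and the order $n^3$ is optimal. For the linear system that is solved in practice, we find the exact constant in the upper bound. We also show that the UMST is the smallest subgraph whose relative error vanishes for all seeds. Finally, we determine the worst-case thresholds beyond which the two linear systems order the vertices identically, and hence give the same partition. For distinct weights with consecutive ratios at most $\rho$, the threshold is $\rho^p=(2+o(1))/n^2$. For arbitrary weights, with a right-hand side drawn uniformly from $[1/2,1]^{n-1}$, it is of order $\theta^p=n^{-11/2}$.

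**Key words.** Isoperimetric Partitioning, Power Watershed, Maximum Spanning Trees, Entrywise Perturbation Bounds.

**AMS subject classifications.** 05C50, 90C27, 90C31, 94A08

## 1. Introduction

This article concerns data reduction for **isoperimetric partitioning**, where one seeks a set of vertices whose boundary has small weight relative to its size. Grady and Schwartz [10] proposed to fix a seed, solve a continuous relaxation, and keep the best threshold set of the solution. Grady [9] observed that a maximum spanning tree (MST) can often replace the graph in this computation.

Danda, Challa, Daya Sagar and Najman [6] studied this observation in the Power Watershed framework [5, 13], in which the weights are raised to a power $p\to\infty$. Their main result [6, Theorem 3.2] states that the graph and its UMST have the same limit of minimizers; see also the survey [7]. It gives no information at a finite exponent. It also gives little information on the threshold sets, since the limit is typically constant on large groups of vertices.

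Related limits have been studied elsewhere. For the random walker, the limit is described through spanning forests in [8], and the slow approach to it is measured numerically in [1]. Minimum cuts become maximum spanning forest cuts at large exponents [2]. Vavasis and Ye [14] and Kitahara and Tsuchiya [12] bound, in norm, the distance from a weighted least squares solution to its layered limit. Convergence of electrical currents under multi-scale degeneration is proved in [11], and support theory [4] compares a graph with a spanning subgraph in the energy norm. Geometric convergence for the linear system is therefore to be expected. To our knowledge, these works do not settle the following questions.

(i) How large can the error at a single vertex be at a given $p$, in particular under the constraints $0\le x_i\le1$?

(ii) Which subgraphs can be used in place of the UMST?

(iii) From which exponent on are the vertices ordered exactly as on the original graph? At $p=1$ the orders can differ [6, Section 5.1].

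Section 2 fixes the notation. Section 3 contains the main result, Theorem 3.1, and answers (i) and (ii). Section 4 answers (iii) for the linear system, when the weights are distinct or the right-hand side is randomly perturbed. Section 5 shows that the bounds are sharp, and Section 6 discusses what remains open.

**Remark:** All proofs are collected in the appendices. They do not use the limit theorems of [6, 13].

## 2. The Seeded Isoperimetric Problem and Its Reductions

Let $G=(V,E,w)$ be a connected simple graph with $n\ge3$ vertices and positive weights. Fix a seed $g\in V$ and an exponent $p>0$. Subgraphs are spanning, inherit their weights, and are identified with their edge sets. The Laplacian of a subgraph $F$ at exponent $p$ is

$$(L_Fx)_i=\sum_{j:\,ij\in F}w_{ij}^p\,(x_i-x_j).$$

Unless stated otherwise, vectors vanish at $g$, and equations and inequalities between vectors are read at the vertices other than $g$.

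For connected $F$ and $0<\mu<n-1$, let $x_F$ be the unique solution of the *relaxed seeded isoperimetric problem*

$$\text{minimize } x^tL_Fx\quad\text{subject to}\quad x_g=0,\quad 0\le x_i\le1,\quad \sum_ix_i=\mu. \tag{1}$$

Problem (9) of [6] is the case $\mu=n/2$. In practice one drops the bounds on $x_i$ and computes the solution $u_F>0$ of

$$L_Fu_F=\mathbf 1,\qquad u_F(g)=0. \tag{2}$$

If the multiple of $u_F$ with sum $\mu$ is at most $1$ everywhere, it equals $x_F$. Otherwise the two problems differ, so we treat both.

Let $H$ be a connected subgraph, and let $D=E\setminus H$ be the set of discarded edges. Write $d\le n-2$ for the maximum degree of $D$. For an edge $e$, let $\beta_H(e)$ be the largest $\beta$ such that the endpoints of $e$ are joined in $H$ by a path with all weights at least $\beta$. Define

$$\theta=\theta(H)=\max_{e\in D}\frac{w_e}{\beta_H(e)}, \tag{3}$$

with $\theta=0$ if $D$ is empty.

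By Kruskal's algorithm, $e$ lies in the UMST if and only if $w_e=\beta_G(e)$, and $\beta_T=\beta_G$ for every MST $T$. Likewise, $\theta\le1$ if and only if $H$ contains an MST, and $\theta<1$ if and only if $H$ contains the UMST. If $\rho<1$ is the largest ratio between two consecutive distinct weights, then $\theta(\mathrm{UMST})\le\rho$.

## 3. Comparing the Minimizers at a Finite Exponent

### 3.1. An Entrywise Bound

Set

$$c=\sum_{k=1}^{n-2}k\min(k,d),\qquad c'=\sum_{k=1}^{n-1}k\min(n-k,d).$$

Then $c\le n^3/3$ and $c'\le n^3/6$, and both numbers are at most $d\binom n2$.

**Theorem 3.1.** *Let $H$ be any connected spanning subgraph of $G$, and put $A=1+c\,\theta^p$ and $B=1+c'\theta^p$. For every $p>0$, every seed and every $0<\mu<n-1$,*

$$\frac{u_H}{B}\le u_G\le A\,u_H, \tag{4}$$

$$\frac{x_H}{AB}\le x_G\le AB\,x_H. \tag{5}$$

For the UMST, (5) gives $\|x_G-x_H\|_\infty\le AB-1\to0$, which recovers [6, Theorem 3.2]. More precisely, all coordinates agree within a factor $e^{\varepsilon}$ as soon as $dn^2\theta^p\le\varepsilon$. This includes the coordinates that tend to zero, whose relative sizes are lost in the limit.

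The argument also covers the other strictly convex energies of the Power Watershed family.

**Proposition 3.2.** *Let $q>1$, and replace the cost in (1) by $\sum_{ij\in F}w_{ij}^p|x_i-x_j|^q$. Then (5) holds with $(1+dn^q\theta^p)^{2/(q-1)}$ in place of $AB$.*

### 3.2. Which Subgraphs Can Replace the Graph?

Let $\kappa_p(H)$ be the largest of the ratios $u_G(i)/u_H(i)$ and $u_H(i)/u_G(i)$, over all seeds $g$ and all $i\ne g$. For $0<r<1$ put

$$H_r=\{e\in E:\ w_e>r\,\beta_G(e)\}.$$

The next result shows that $\theta^p$ is the true rate on every instance.

**Theorem 3.3.** *For every connected spanning subgraph $H$ and every $p>0$,*

$$1+\frac{4}{n^2}\,\theta^p\le\kappa_p(H)\le1+\frac{n^3}{3}\,\theta^p. \tag{6}$$

*Consequently, as $p\to\infty$:*

1. *$\kappa_p(H)$ is bounded if and only if $H$ contains an MST;*
2. *$\kappa_p(H)\to1$ if and only if $H$ contains the UMST;*
3. *$\kappa_p(H)=1+O(r^p)$ if and only if $H$ contains $H_r$.*

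The graphs $H_r$ also remove the need for a gap between the weights. At any given $p$, including $p=1$, choose $r^p=\varepsilon/n^3$ with $0<\varepsilon<1$. Then Theorem 3.1 holds on $H_r$ with $AB\le e^\varepsilon$.

### 3.3. The Limit of Minimizers

If only the limit of (1) for one seed is wanted, a part of the UMST suffices. Let $G_{\ge\omega}$ and $G_{>\omega}$ consist of the edges of weight at least $\omega$ and greater than $\omega$, respectively. Let $\omega$ be the largest weight for which the component $C$ of $g$ in $G_{\ge\omega}$ has more than $n-\mu$ vertices. Call the components of $G_{>\omega}$ *blocks*. Let $P$ be the set of edges of weight $\omega$ that join two different blocks inside $C$. All edges of $P$ lie in the UMST.

**Theorem 3.4.** *As $p\to\infty$, $x_G$ converges to the unique minimizer of $\sum_{ij\in P}(x_i-x_j)^2$ among the feasible vectors of (1) that are constant on blocks and equal to $1$ outside $C$. Every subgraph containing $P$ and one MST has the same limit.*

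Contracting the heavier edges and solving on a plateau is the idea of [5]. Here the volume constraint selects a single plateau.

**Remark:** Problems (1) and (2) can have different limits. Take a path on four vertices, starting at $g$, with weights $2,2,1$ and $\mu=2$. The limit of (1) is $x^*=(0,\frac25,\frac35,1)$, whereas the multiple of $u_G$ with sum $2$ tends to $(0,0,0,2)$. Off the seed, the Laplacian at $p=1$ maps $x^*$ to $(\frac25,0,\frac25)$. Thus the linear equation in [6, Theorem 3.3] does not describe the limit of (1) in general.

## 4. Going from Values to Partitions

Following [6], call two vectors $y,z$ *equivalent* if $y_i\le y_j\Leftrightarrow z_i\le z_j$ for all $i,j$. Equivalent vectors have the same threshold sets. They therefore give the same partition when these sets are scored by the same rule, for instance by their isoperimetric ratio in $G$.

When all weights are distinct, the UMST is a tree. In this case the reduction of [9] is exact from an explicit exponent on.

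**Theorem 4.1.** *Suppose that all edge weights are distinct, and let $T$ be the MST. If $\rho^p\le2/(n+2)^2$, then $u_G$ and $u_T$ are equivalent for every seed.*

With repeated weights, equivalence can fail at every exponent. Join $g$ to $v_1,v_2,v_3$ with weights $1,1,2$, and add the edge $v_2v_3$ with weight $1/2$. On the UMST, $u(v_1)=u(v_2)=1$. On $G$, $u(v_1)=1\ne u(v_2)$ for all $p>0$. A small random perturbation of the vertex volumes removes this obstruction.

**Theorem 4.2.** *Fix a seed, a connected spanning subgraph $H$, and $0<\eta\le1/2$. In (2), on both $G$ and $H$, replace $\mathbf 1$ by the same vector $b$, with independent entries uniform on $[1-\eta,1]$. Then $u_G$ and $u_H$ are equivalent with probability at least*

$$1-\frac{d\,n^{9/2}\,\theta^p}{\eta}.$$

In particular, for fixed $\eta$ the UMST gives the correct order with high probability whenever $n^{11/2}\theta^p\to0$.

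## 5. Extremal Examples

The preceding results involve three scales: $n^{-3}$ for the values, $2n^{-2}$ for the order with distinct weights, and $n^{-11/2}$ for the order with arbitrary weights. Each is attained.

**Theorem 5.1.** *In each of the following statements, $H$ is the UMST.*

*(a) For all $n\ge3$ and $1\le d\le n-2$, there is a seeded graph with these parameters, with $\theta=1/2$, and with a vertex $a$ such that*

$$u_G(a)/u_H(a)=1+c\,\theta^p+O(\theta^{2p})\qquad(p\to\infty).$$

*Hence the constant $c$ in (4) cannot be lowered.*

*(b) Let $\mu=n/2$. There are seeded $n$-vertex graphs with weights $1$ and $1/2$ such that $\frac1n\|x_G-x_H\|_2^2\to\frac1{20}$ as $n\to\infty$, whenever $p=p_n$ satisfies $n^32^{-p}\to\infty$.*

*(c) For all $n\ge4$ and $0<\rho<1$, there is a seeded $n$-vertex graph with distinct weights and largest consecutive ratio $\rho$ on which $u_G$ and $u_H$ are inequivalent whenever $\rho^p\ge2/((n-1)(n-2))$.*

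*(d) In the setting of Theorem 4.2, let $\eta=1/2$, and let $p=p_n$ satisfy $n^{11/2}2^{-p}\to\infty$. There are seeded $n$-vertex graphs, depending on $p_n$ and with $\theta\le1/2$, on which the probability of equivalence tends to $0$.*

**Remark:** For $d=1$ the graph in (a) is a cycle. Adding chords of weight $1/4$ changes only the $O(\theta^{2p})$ term. Hence, on a 4-adjacency grid with a Hamiltonian cycle, the best constant in place of $c$ lies between $\binom{n-1}2$ and $3\binom n2$.

## 6. Conclusions and Perspectives

The UMST reduction of [6] holds at finite exponents, vertex by vertex, with an error of optimal order. For the linear system it reproduces the entire order of the vertices beyond explicit thresholds, provided that the weights are distinct or the volumes are randomly perturbed.

These are worst-case results. They do not explain the good behaviour at $p=1$ on natural images reported in [6], and Section 5 shows that such an explanation needs assumptions on the data. We do not claim that $c'$, or the leading constant in (5), is optimal. The lower bounds in Theorem 5.1(c) and (d) concern the full order. The best threshold set alone may stabilize earlier, and it would be interesting to know when.

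## Appendix A. Proof of Theorem 3.1 and Proposition 3.2

The first lemma is the classical comparison principle.

**Lemma A.1.** *Let $F$ be connected and $y_g=z_g=0$. If $(L_Fy)_i\le(L_Fz)_i$ at every vertex with $y_i>z_i$, then $y\le z$.*

*Proof.* Suppose that $S=\{i:y_i>z_i\}$ is nonempty. Since $g\notin S$, some edge of $F$ leaves $S$. On each edge $ij$ with $i\in S$ and $j\notin S$ we have $y_i-y_j>z_i-z_j$. The edges inside $S$ cancel in $\sum_{i\in S}(L_Fy-L_Fz)_i$, so this sum is positive, a contradiction. ∎

The second lemma bounds the current that the discarded edges can bring to, or take from, one vertex.

**Lemma A.2.** *Let $F\in\{G,H\}$, $\lambda>0$, $z_g=0$ and $0\le L_Fz\le\lambda\mathbf 1$. Then*

$$-c\,\theta^p\lambda\mathbf 1\le L_Dz\le c'\theta^p\lambda\mathbf 1.$$

*Moreover, $w_{ij}^p|z_i-z_j|\le(n-1)\lambda$ for every $ij\in F$.*

*Proof.* By scaling, take $\lambda=1$. Lemma A.1 gives $z\ge0$, so we may number the vertices so that $z_1\ge\dots\ge z_n$, with $g$ last. Summing $L_Fz\le\mathbf 1$ over $\{1,\dots,k\}$, where $k<n$, gives

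$$\sum_{ij\in F,\ i\le k<j}w_{ij}^p(z_i-z_j)\le k. \tag{7}$$

All terms are nonnegative, which proves the last assertion.

Let $e=ij\in D$ with $i<j$, and let $i\le k<j$. Some path in $H\subseteq F$ joins $i$ to $j$ with all weights at least $w_e/\theta$. One of its edges appears in (7), and the difference of $z$ across that edge is at least $z_k-z_{k+1}$. Hence $w_e^p(z_k-z_{k+1})\le\theta^pk$. Summing over $k$,

$$0\le w_{ij}^p(z_i-z_j)\le\theta^p\sum_{k=i}^{j-1}k. \tag{8}$$

Fix $j\le n-1$. The quantity $-(L_Dz)_j$ is at most the sum of (8) over the $D$-neighbours $i<j$ of $j$. In this sum only indices $k\le n-2$ occur. Each occurs at most once per $D$-neighbour in $\{1,\dots,k\}$, so at most $\min(k,d)$ times. Thus $-(L_Dz)_j\le c\,\theta^p$.

Similarly, $(L_Dz)_i$ is at most the sum of (8) over the $D$-neighbours $j>i$ of $i$. Here each $k$ occurs at most $\min(n-k,d)$ times, so $(L_Dz)_i\le c'\theta^p$. ∎

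**The linear system.** Since $L_G=L_H+L_D$, Lemma A.2 gives

$$L_Hu_G=\mathbf 1-L_Du_G\le A\mathbf 1,\qquad L_Gu_H=\mathbf 1+L_Du_H\le B\mathbf 1.$$

Lemma A.1 now gives $u_G\le Au_H$ and $u_H\le Bu_G$, which is (4).

**The constrained problem.** The constraints of (1) are linear, so there is a multiplier $\lambda_F$ such that, for $i\ne g$,

$$(L_Fx_F)_i\ \begin{cases}\ge\lambda_F&\text{if }x_F(i)=0,\\ =\lambda_F&\text{if }0<x_F(i)<1,\\ \le\lambda_F&\text{if }x_F(i)=1.\end{cases}$$

Then $0<x_F^tL_Fx_F\le\lambda_F\mu$, so $\lambda_F>0$. The Laplacian is nonpositive at a minimum, which excludes the first case. It is nonnegative at a maximum. Therefore

$$0\le L_Fx_F\le\lambda_F\mathbf 1,\quad\text{with equality on the right wherever }x_F<1.$$

By Lemma A.1, every $z$ with $z_g=0$ satisfies

$$z\le\mathbf 1\ \text{ and }\ L_Fz\le\lambda_F\mathbf 1\quad\Longrightarrow\quad z\le x_F. \tag{9}$$

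Lemma A.2 gives $L_Hx_G\le A\lambda_G\mathbf 1$ and $L_Gx_H\le B\lambda_H\mathbf 1$.

If $A\lambda_G\le\lambda_H$, then $x_G\le x_H$ by (9). Both vectors have sum $\mu$, so they coincide and (5) holds. The same applies if $B\lambda_H\le\lambda_G$.

In the remaining case, the numbers $s=\lambda_H/(A\lambda_G)$ and $s'=\lambda_G/(B\lambda_H)$ are both less than $1$. Their product is $1/(AB)$, so both are at least $1/(AB)$. By (9), $sx_G\le x_H$ and $s'x_H\le x_G$. This proves (5). ∎

**Other energies.** In the definition of $L_F$, replace $x_i-x_j$ by $\operatorname{sign}(x_i-x_j)|x_i-x_j|^{q-1}$. The resulting operator is $1/q$ times the gradient of the new cost. Lemma A.1 and the multiplier conditions hold with the same proofs.

For $\lambda=1$, the analogue of (7) gives $w_e^p(z_k-z_{k+1})^{q-1}\le n\theta^p$ for $e=ij\in D$ and $i\le k<j$. The difference $z_i-z_j$ is a sum of fewer than $n$ such gaps, so $w_e^p(z_i-z_j)^{q-1}\le n^q\theta^p$. Thus the bounds on $L_Dz$ in Lemma A.2 hold with $dn^q$ in place of $c$ and $c'$. The operator is homogeneous of degree $q-1$, so the last step applies with the factors $s^{1/(q-1)}$ and $(s')^{1/(q-1)}$. ∎

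## Appendix B. Proof of Theorem 3.3

The upper bound follows from (4). For the lower bound, assume $D\ne\emptyset$ and let $e=ij$ attain the maximum in (3).

Write $u_F^g$ for the solution of (2) with seed $g$. On all of $V$ we have $L_Fu_F^g=\mathbf 1-n\mathbf e_g$, where $\mathbf e_g$ is the indicator of $g$. Hence $(u_F^j-u_F^i)/n$ is the potential of a unit current from $i$ to $j$. By Dirichlet's principle,

$$u_F^j(i)+u_F^i(j)=\frac{n}{\mathcal C_F},\qquad \mathcal C_F=\min\{y^tL_Fy:\ y\in\mathbb R^V,\ y_i=1,\ y_j=0\}.$$

Since $e\notin H$, we have $\mathcal C_G\ge\mathcal C_H+w_e^p$.

Let $S$ be the set of vertices reachable from $i$ by edges of $H$ heavier than $\beta_H(e)$. Then $j\notin S$. At most $n^2/4$ edges of $H$ leave $S$, each of weight at most $\beta_H(e)$. Testing with the indicator of $S$ gives $\mathcal C_H\le n^2\beta_H(e)^p/4$. Therefore

$$\frac{u_H^j(i)+u_H^i(j)}{u_G^j(i)+u_G^i(j)}=\frac{\mathcal C_G}{\mathcal C_H}\ge1+\frac{4\theta^p}{n^2}.$$

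The left side is at most $\kappa_p(H)$, which proves (6).

Assertions 1 and 2 follow from Section 2. For assertion 3, it remains to check that $\theta(H)\le r$ if and only if $H\supseteq H_r$. If $\theta(H)\le r$, every $e\in D$ has $w_e\le r\beta_H(e)\le r\beta_G(e)$, so $H\supseteq H_r$. Conversely, if $H\supseteq H_r$, then $H$ contains the UMST. Hence $\beta_H=\beta_G$ and $\theta(H)\le r$. ∎

## Appendix C. Proof of Theorem 3.4

Let $\mathcal K$ be the set of feasible vectors of (1) that are constant on blocks. By the maximality of $\omega$, and since $n-\mu>1$, the block of $g$ has at most $n-\mu$ vertices. Spreading the mass $\mu$ evenly outside this block shows that $\mathcal K\ne\emptyset$.

Put $Q(x)=\sum_{w_{ij}=\omega}(x_i-x_j)^2$. For every $y\in\mathcal K$,

$$Q(x_G)\le\omega^{-p}x_G^tL_Gx_G\le\omega^{-p}y^tL_Gy\longrightarrow Q(y).$$

The second expression is thus bounded, so the differences of $x_G$ across edges heavier than $\omega$ tend to zero. Hence every limit point of $x_G$ lies in $\mathcal K$ and minimizes $Q$ there.

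Let $Q_P$ be the part of $Q$ coming from $P$. The edges of $P$ connect the blocks of $C$. So $Q_P$ is positive definite on the vectors on $C$ that are constant on blocks and vanish at $g$.

Any $x\in\mathcal K$ has mass $m\ge m_0:=\mu-(n-|C|)>0$ on $C$, with equality exactly when $x=1$ outside $C$. Let $\tilde x$ equal $(m_0/m)x$ on $C$ and $1$ elsewhere. Then $\tilde x\in\mathcal K$. No edge of weight $\omega$ leaves $C$, so

$$Q(\tilde x)=(m_0/m)^2Q_P(x).$$

This is less than $Q(x)$ if $m>m_0$. Therefore every minimizer equals $1$ outside $C$. On such vectors $Q=Q_P$, so the minimizer is unique, and compactness gives convergence.

A subgraph containing an MST has the same components as $G$ at every threshold. If it also contains $P$, it yields the same limit problem. ∎

## Appendix D. Proof of Theorem 4.1

Put $\tau=\rho^p/(1-\rho^p)$ and $\alpha=(n-1)\tau$. Since the weights are distinct, every edge $f$ satisfies

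$$\sum_{e:\,w_e<w_f}(w_e/w_f)^p\le\tau,\qquad\sum_{e:\,w_e>w_f}(w_f/w_e)^p\le\tau. \tag{10}$$

The hypothesis gives $\tau\le2/(n^2+4n+2)$, and hence

$$\tau\binom n2+2\alpha=\frac{\tau(n^2+3n-4)}2<1. \tag{11}$$

Root $T$ at $g$. For $f\in T$, let $s_f\ge1$ be the number of vertices below $f$. The sum of the $s_f$ is the sum of the depths of the vertices, which is at most $\binom n2$.

For an edge $e=ij$, let $J_e=w_e^p(u_G(i)-u_G(j))$, where tree edges are oriented from child to parent. Put $\Sigma=\sum_{e\notin T}|J_e|$. Summing (2) over the vertices below $f$ gives

$$|J_f-s_f|\le\Sigma. \tag{12}$$

For $e\notin T$, we have $|J_e|\le\sum_f(w_e/w_f)^p|J_f|$, where $f$ runs over the tree path between the endpoints of $e$. All these edges are heavier than $e$. By (10) and (12),

$$\Sigma\le\tau\sum_{f\in T}|J_f|\le\tau\binom n2+\alpha\Sigma.$$

By (11), $(1-\alpha)\Sigma<1-2\alpha\le(1-\alpha)^2$, so $\Sigma<1-\alpha$. Together with (12) and Lemma A.2, this gives $\alpha<J_f\le n-1$ for every $f\in T$.

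Now let $i\ne j$, and let $f$ be the lightest edge on the tree path between them. Name the two vertices so that $i$ is below $f$. Summing differences along the path and using (10),

$$w_f^p\,(u_G(i)-u_G(j))\ge J_f-\tau(n-1)>0.$$

For $u_T$ the tree currents are the numbers $s_f$, which also lie in $(\alpha,n-1]$. The same computation gives $u_T(i)>u_T(j)$. ∎

## Appendix E. Proof of Theorem 4.2

Ball [3] proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, for a fixed vector $\psi\ne0$,

$$\psi^tb\ \text{ has density at most }\ \frac{\sqrt2}{\eta\|\psi\|_2}. \tag{13}$$

Put $\delta=d\binom n2\theta^p$. Since $0\le b\le\mathbf 1$, Lemma A.2 gives $|L_Du_G|\le\delta\mathbf 1$.

Fix distinct $i,j\ne g$. Let $\psi$ solve $L_H\psi=\mathbf e_i-\mathbf e_j$ with $\psi_g=0$. This vector is nonzero and does not depend on $b$. By the symmetry of $L_H$,

$$u_H(i)-u_H(j)=\psi^tb,\qquad u_G(i)-u_G(j)=\psi^tb-\psi^tL_Du_G.$$

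The last term is at most $\delta\sqrt n\,\|\psi\|_2$ in absolute value. So the two differences have the same strict sign unless $|\psi^tb|\le\delta\sqrt n\,\|\psi\|_2$. By (13), this event has probability at most $2\sqrt{2n}\,\delta/\eta$.

There are fewer than $n^2/2$ pairs, and the seed is the strict minimum of both vectors. The probability of inequivalence is therefore at most $\sqrt2\,n^{5/2}\delta/\eta\le dn^{9/2}\theta^p/\eta$. ∎

## Appendix F. Proof of Theorem 5.1

**Part (a).** Take a path $g,v_1,\dots,v_{n-2}$ with unit weights and an edge $ga$ of weight $2$. These edges form $H$. Join $a$ to the last $d$ vertices of the path with weight $1/2$, and put $t=2^{-p}$.

We have $u_H(a)=t$ and $u_H(v_{n-1-i})=\sum_{k=i}^{n-2}k$. The values of $u_H$ at the last $d$ path vertices thus add up to $c$. By (4), the values of $u_G$ there add up to $c+O(t)$. Equation (2) at $a$ reads

$$(t^{-1}+dt)\,u_G(a)=1+t\,(c+O(t)),$$

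so $u_G(a)/u_H(a)=1+ct+O(t^2)$.

**Part (b).** Take the complete graph on $v_0=g,v_1,\dots,v_{n-1}$. Give weight $1$ to the edges $v_{k-1}v_k$, which form $H$, and weight $1/2$ to the others. Put $t=2^{-p}$, and write $\operatorname{Var}(y)$ for the variance of the $n$ entries of $y$.

We have $u_H(v_k)=kn-k(k+1)/2$. Scaled to have mean $1/2$, this equals $\frac32(s-s^2/2)+o(1)$ uniformly, where $s=k/n$. Its maximum tends to $3/4$, so it equals $x_H$ for large $n$. Hence

$$\operatorname{Var}(x_H)\to\frac94\int_0^1(s-s^2/2)^2\,ds-\frac14=\frac1{20}.$$

For every $y$,

$$y^tL_Gy=(1-t)\,y^tL_Hy+tn^2\operatorname{Var}(y).$$

Fix a small $\varepsilon>0$, and let $y(v_k)$ be proportional to $\min(k/(\varepsilon n),1)$, with mean $1/2$. For large $n$ this vector is feasible, with $y^tL_Hy=O(1/(\varepsilon n))$ and $\operatorname{Var}(y)=O(\varepsilon)$. The minimality of $x_G$ gives

$$\operatorname{Var}(x_G)=O\!\left(\frac1{\varepsilon n^3t}+\varepsilon\right).$$

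Since $n^3t\to\infty$ and $\varepsilon$ is arbitrary, $\operatorname{Var}(x_G)\to0$. Both minimizers have mean $1/2$, and the claim follows.

**Part (c).** Take a path $v_0=g,\dots,v_{n-1}$ whose edge $f_i=v_{i-1}v_i$ has weight $\rho^{-2i}$. For $1\le i\le n-2$, add the edge $e_i=v_{i-1}v_{n-1}$ with weight $\rho^{1-2i}$. The MST is the path, and $u_H$ increases strictly along it.

Suppose that $u_G$ does too. Orient all currents towards the smaller index, so that they are positive. Then $J_{e_i}\ge\rho^pJ_{f_i}$. Equation (2) at $v_{n-1}$ gives $\Sigma=\sum_iJ_{e_i}=1-J_{f_{n-1}}<1$. Inequality (12), which holds for every $p$, then gives $J_{f_i}>n-i-1$. Therefore

$$1>\Sigma\ge\rho^p\sum_{i=1}^{n-2}(n-i-1)=\rho^p\binom{n-1}2,$$

contrary to the assumption on $\rho^p$.

**Part (d).** Put

$$N=\lfloor n/3\rfloor-1,\qquad t=\min(2^{-p},N^{-4}),\qquad K=(N^{11/2}t)^{1/3},\qquad W=K\sqrt N.$$

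Then $K\to\infty$, $K\le\sqrt N$ and $n^3t\to0$. We specify the graph through the $p$-th powers of its weights, which we call conductances.

Join $g$ to two hubs $a,a'$ with conductance $W$. Give each hub $N$ leaves, attach a path of $N$ further vertices to $g$, and attach any remaining vertices to $g$ as leaves, all with conductance $1$. This tree is $H$. Finally, join every leaf of $a$ to each of the $N$ path vertices with conductance $t$. For large $n$, $H$ is the UMST and $\theta=t^{1/p}\le1/2$.

*The shift caused by the discarded edges.* Below, $i$ denotes a leaf of $a$, $j$ a leaf of $a'$, and $v$ a path vertex. Let $S$ be the sum of $b$ over $a$ and its leaves, and define $S'$ likewise for $a'$. Then

$$u_H(i)=S/W+b_i,\qquad u_G(j)=u_H(j)=S'/W+b_j.$$

In $G$, the leaf $i$ receives the additional current $I_i=t\sum_v(u_G(v)-u_G(i))$. Hence

$$u_G(i)=u_H(i)+I_i+W^{-1}\sum_{i'}I_{i'},$$

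where $i'$ runs over the leaves of $a$.

By Lemma A.2, $|L_Du_G|\le n^3t\,b$. Lemma A.1 then gives $u_G=(1+o(1))u_H$, uniformly over the vertices and over $b$. Also, $\sum_vu_H(v)\ge\frac12\sum_{k\le N}k^2\ge N^3/6$, while $u_H(i)=O(\sqrt N)$. So $I_i\ge tN^3/7$ for large $n$, and

$$u_G(i)\ge u_H(i)+s,\qquad s:=\frac{tN^4}{7W}=\frac{K^2}{7N^2}.$$

Put $Z=(S-S')/W$. The order of $i$ and $j$ is reversed whenever $b_j-b_i\in(Z,Z+s)$.

*Existence of a reversed pair.* The variable $Z$ has mean $0$ and variance $O(K^{-2})$, so $|Z|\le1/8$ with probability tending to $1$. Mark $M=\lfloor N/2\rfloor$ leaves of each hub. For a fixed $z\in[-1/8,1/8]$, let $X_z$ count the marked pairs with $b_j-b_i\in(z,z+s)$.

The density of $b_j-b_i$ is at least $1$ on $[-1/4,1/4]$. So for large $n$ each pair is counted with the same probability $\pi\ge s$. Disjoint pairs are independent. Two pairs sharing one leaf are both counted with probability at most $2s\pi$. Thus $\mathbb EX_z=M^2\pi$ and $\operatorname{Var}X_z\le M^2\pi+4M^3s\pi$. By Chebyshev's inequality,

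$$\Pr(X_z=0)\le\frac1{M^2s}+\frac4M=O(K^{-2}).$$

The set $\mathcal B=\{z\in[-1/8,1/8]:X_z=0\}$ therefore has expected length $O(K^{-2})$. It depends only on the marked entries of $b$.

At least $N$ unmarked entries appear in $Z$, with coefficients $\pm1/W$. By (13), the density of $Z$ conditional on the marked entries is at most $2\sqrt2\,K$. Hence $\Pr(Z\in\mathcal B)=O(1/K)\to0$, and a reversed pair exists with probability tending to $1$. ∎
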